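\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ni}{\mathbb N^\infty}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\ext}{\mathsf{ext}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\seg}{\mathsf{seg}}
\newcommand{\fix}{\mathsf{fix}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Strip}{\mathsf{Strip}}
\newcommand{\up}{{\uparrow}}

\title{Optimal Synthesis for Resource-Aware Tree Automata\\
Is Decidable for Two Resources, and Not for Three}
\author{Claude}
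\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider parity automata on infinite trees whose transitions gain and consume resources, and divide what remains among the successors. No bound is placed on the amounts stored. We show that with two kinds of resource one can compute the minimal initial credits, along with finite-state runs that achieve them. In particular, parity emptiness is decidable for two-dimensional branching vector addition systems, read from the root and with unused resources discarded. The number two is best possible: with three resources it is undecidable whether any initial credit suffices, even when all runs are accepting. With one resource and binary weights, the minimal credit can be computed in quasi-polynomial time, and in polynomial time for a fixed number of parities.
\end{abstract}

\section{Introduction}

This paper determines for how many kinds of resource one can synthesise optimal behaviours of systems that create processes and run forever. The model is the \emph{resource-aware parity tree automaton} of C\^{\i}rstea \cite{Cirstea19}, with vectors in place of single quantities. A transition gains and consumes resources, and a branching transition \emph{divides} the remainder among its successors. The \emph{extent} of a state describes the initial credits with which some accepting run can be executed. Optimal synthesis asks for the minimal such credits, and for runs that achieve them.

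The algorithm for extents in \cite{Cirstea19} handles a single resource which is bounded by a given number $B$, and its running time grows like $B^d$ for $d$ parities. A bound makes the problem finite for any number of resources. However, failure under a bound does not show that the specification is unrealisable, and success does not show that the credit found is optimal. We remove the bound. Our main result is that extents of automata with \emph{two} resources remain computable, for arbitrary parity conditions. We complement this by showing that three resources lead to undecidability, and that one resource admits an efficient algorithm.

The difficulty with two resources is that they interact multiplicatively. Converting one into the other and back can multiply the credit by a constant, while branching divides it. A run may thus survive through an exact balance of multiplication and division, at a credit which is not apparent from the weights. Our approach is to cut runs at the nodes where the second resource is exhausted. This expresses the extent through a nested fixpoint over finitely many integers, whose operator asks for a \emph{finite} run delivering prescribed amounts of the first resource to its leaves. We prove that this operator is definable in Presburger arithmetic, with the prescribed amounts as variables. The statement is delicate: the number of leaves is unbounded, and multiplication becomes definable as soon as the root may hold an arbitrary amount of the second resource.

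Several resources have been studied extensively in settings where they are not divided. \cite{CD12} introduced energy parity games with one resource. \cite{AMSS13} showed that the minimal credits in such games are computable for any number of resources, and \cite{CJLS17} settled the complexity for a given credit. In these games each choice of the opponent inherits the whole credit. Division is the defining feature of \emph{branching vector addition systems}, for which the following results concern finite trees. \cite{LS15} proved that reachability with losses is \textsc{Tower}-complete. Exact reachability in dimension one is in polynomial time for unary weights \cite{GHLT16} and \textsc{PSpace}-complete for binary weights \cite{FLLMS17}. It was shown decidable in dimension two in \cite{BHLS25}, and recently in all dimensions in \cite{BLS26}.

Our main result is closest to \cite{BHLS25}, where reachability sets in dimension two are shown to be effectively semilinear. There, the credits at the leaves are fixed. Infinite runs require a description which is \emph{uniform} in these credits, since they are the unknowns of the fixpoint. We are not aware of an earlier decision procedure for parity conditions with two divided resources.

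We use several ideas from earlier work. Treating a strip along the axes separately, and rearranging cycles outside it, is standard for two-dimensional systems without branching \cite{LS04,BFGHM15}. Evaluating nested fixpoints by translation into linear arithmetic follows \cite{MS17}. Our undecidability proof combines the prime encoding of counters \cite{Minsky67}, the use of multiplication followed by branching \cite{LS15}, and the observation that a computation which can only lose must eventually stop losing \cite{Mayr03}.

After some preliminaries (Section~\ref{sec:prel}), we define automata with several resources and show how to cut their runs into finite segments (Section~\ref{sec:aut}). We then prove:
\begin{enumerate}[noitemsep]
\item that with two resources, extents and finite-state optimal runs are computable, and that one can decide in elementary time whether a given credit, or some credit, suffices (Section~\ref{sec:two}),
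\item that with three resources, it is undecidable whether some credit suffices, even for the trivial acceptance condition (Section~\ref{sec:three}),
\item that with one resource, extents are computable in quasi-polynomial time, and in polynomial time for a fixed number of parities (Section~\ref{sec:one}).
\end{enumerate}
The algorithms concern automata, not the more general games of \cite{Cirstea19}; we return to these in Section~\ref{sec:concl}.

\section{Preliminaries}
\label{sec:prel}

\paragraph{Upward-Closed Sets}
Vectors are ordered componentwise. For a finite set $Q$, we order $Q\times\N^k$ by $(q,c)\le(q',c')$ iff $q=q'$ and $c\le c'$, and we write $\up Y$ for the upward closure of $Y$. By Dickson's lemma, an upward-closed set has finitely many minimal elements, and every ascending chain of such sets stabilises. To \emph{compute} such a set means to list its minimal elements. We put $\Ni=\N\cup\{\infty\}$, and identify an upward-closed subset of $Q\times\N$ with its vector of minima in $(\Ni)^Q$.

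\paragraph{Parity Games and Nested Fixpoints}
For a monotone $d$-ary operator $f$ on the subsets of a set $V$, we write
\[
\fix(f)=\eta_d Z_d.\,\cdots\,\eta_1 Z_1.\,f(Z_1,\ldots,Z_d),
\]
where $\eta_i$ is the greatest fixpoint for even $i$ and the least fixpoint for odd $i$. If all values of $f$ are upward-closed, then so are all the fixpoints involved, and $\fix(f)$ can be evaluated within the upward-closed sets.

A \emph{parity game} assigns to each position in $V$ a set of \emph{moves}, each a subset of $\{1,\ldots,d\}\times V$. Player $\exists$ chooses a move, player $\forall$ chooses a pair $(i,v)$ from it, and play continues from $v$. A player who cannot choose loses. An infinite play is won by $\exists$ iff the largest $i$ chosen infinitely often is even. We use the following standard fact, which does not require finiteness \cite{EJ91,Wal02}. The winning region of $\exists$ is $\fix(f)$, where $f(Z_1,\ldots,Z_d)$ consists of the positions having a move all of whose pairs $(i,v)$ satisfy $v\in Z_i$; moreover, $\exists$ has a memoryless winning strategy on this region. We call $f$ the \emph{operator} of the game.

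\paragraph{Presburger Arithmetic}
A relation on $\Ni$ is \emph{definable} if it is first-order definable in $(\N,+,\le)$, with $\infty$ coded by a flag. This theory is decidable in elementary time \cite{Oppen78}. If a monotone operator on $(\Ni)^Q$ has a definable graph, then so does its least fixpoint in one argument, being the fixpoint that lies below all other fixpoints. The same holds for the greatest fixpoint. Each such step uses two copies of the previous formula. Hence a formula for $\fix(f)$ is obtained from one for $f$ in elementary time.

\section{Parity Automata with Several Resources}
\label{sec:aut}

\begin{definition}
A \emph{$k$-resource automaton} $\A$ consists of a finite set $Q$ of states, a parity map $\Omega:Q\to\{1,\ldots,d\}$, and finitely many transitions $q\xrightarrow{w}(q_1,\ldots,q_l)$ with \emph{weight} $w\in\Z^k$ and \emph{arity} $l\ge0$. A \emph{configuration} is a pair of a state and a \emph{credit} in $\N^k$.
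\end{definition}

\begin{definition}
A \emph{run} is a possibly infinite tree whose nodes carry transitions, such that a node carrying $q\xrightarrow{w}(q_1,\ldots,q_l)$ has state $q$ and has $l$ children, with states $q_1,\ldots,q_l$. It is \emph{accepting} if on each infinite branch the largest parity seen infinitely often is even. An \emph{annotation} assigns a credit $c(v)$ to each node $v$ in such a way that
\begin{equation}
\label{eq:step}
c(v)+w\ \ge\ c(v_1)+\cdots+c(v_l),
\end{equation}
where $w$ is the weight at $v$ and $v_1,\ldots,v_l$ are its children. The \emph{extent} $\ext_\A$ is the set of root configurations of annotated accepting runs, and $\ext_\A(q)$ is the set of credits it pairs with $q$.
\end{definition}

Weights are written in binary. A transition of arity above two can be replaced by a chain of binary transitions, through fresh states with the parity of its source. This preserves the extents of the original states, so we assume that arities are at most two, except when describing gadgets.

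\begin{remark}
In \cite{Cirstea19}, a state $q$ has an offset $r(q)$ and a transition has a cost. Our weight is the offset minus the cost, and \eqref{eq:step} is then the condition on moves in the resource game of that paper. Labels play no role and are omitted. For $k=1$, the least element of $\ext_\A(q)$ is the extent over the unbounded tropical semiring. A $k$-resource automaton is also a $k$-dimensional branching vector addition system with losses \cite{LS15}, equipped with a parity condition.
\end{remark}

\begin{example}
Let $p$ and $q$ have parity $2$, with transitions
\[
p\xrightarrow{(-1,2)}p,\qquad p\xrightarrow{(0,0)}q,\qquad q\xrightarrow{(2,-1)}q,\qquad q\xrightarrow{(-4,0)}(p,p).
\]
Then $\ext_\A(p)=\{(x,y)\mid 2x+y\ge4\}$. From such a credit one reaches $q$ with $(8,0)$, pays $4$, and gives $(2,0)$ to each child. Conversely, if $t=2x+y$ at $p$, then the corresponding quantity for the poorer child of the next branching is at most $2t-4$. For $t<4$ this is a strict decrease, which cannot continue forever.
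\end{example}

The \emph{resource game} of $\A$ has the configurations as positions. At $(q,c)$ it has the move $\{(\Omega(q),(q_i,c_i))\mid 1\le i\le l\}$ whenever $q\xrightarrow{w}(q_1,\ldots,q_l)$ and $c+w\ge\sum_i c_i$. Its winning region is $\ext_\A$. The next result reduces synthesis to the computation of extents.

\begin{proposition}
\label{prop:cap}
For each $\A$ there is $B$ such that $\ext_\A$ is the upward closure of the winning region in the resource game restricted to credits in $[0,B]^k$. Given $\ext_\A$, one can compute such a $B$, and a finite-state annotated accepting run from each minimal element of $\ext_\A$.
\end{proposition}
\begin{proof}
Let $f$ be the operator of the resource game, acting on upward-closed sets, and let $f_B=\up(f\cap(Q\times[0,B]^k))$. Since credits of successors can always be lowered, $\fix(f_B)$ is the upward closure of the winning region in the restricted game.

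Say that monotone operators $g_B\subseteq g$ \emph{approximate} $g$ if, at each argument, they agree with $g$ for all large $B$. By Dickson's lemma, the $f_B$ approximate $f$. Approximation is preserved by taking a fixpoint in one argument. Indeed, the greatest fixpoint of $g$ is a fixpoint of $g_B$ for large $B$. The least fixpoint of $g$ is reached after finitely many iterations, and $g_B$ has the same iterates for large $B$. Thus $\fix(f_B)=\fix(f)$ for large $B$.

Given $\ext_\A$, solve the finite games for $B=0,1,\ldots$ until equality holds. A memoryless winning strategy in the last game describes the required runs.
\end{proof}

We now show that runs can be cut into finite pieces at nodes where one chosen resource is exhausted.

\begin{lemma}
\label{lem:zero}
A run that has an annotation has a least one. In the least annotation, each resource is $0$ at infinitely many nodes of each infinite branch.
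\end{lemma}
\begin{proof}
The pointwise and componentwise minimum of all annotations satisfies \eqref{eq:step}. Suppose that in this annotation some resource is positive along a tail of an infinite branch, and subtract $1$ from it on that tail. At a node of the tail, both sides of \eqref{eq:step} drop by $1$. At any other node the left side is unchanged and the right side does not grow. We obtain a smaller annotation, which is impossible.
\end{proof}

\begin{definition}[Derivation]
A \emph{derivation} is a finite tree of configurations, in which each node is either a leaf declared to be an \emph{axiom}, or follows from its children by a \emph{step}. A \emph{transition step} derives $(q,c)$ from $(q_1,c_1),\ldots,(q_l,c_l)$ if $q\xrightarrow{w}(q_1,\ldots,q_l)$ and $c+w\ge\sum_ic_i$. For a set $T$ of configurations, $\Cov_\A(T)$ consists of the configurations derivable by transition steps from axioms in $\up T$.
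\end{definition}

The set $\Cov_\A(T)$ is upward-closed. For finite $T$ it is computable: repeatedly add $(q,\max(0,\sum_ic_i-w))$ for minimal elements $(q_i,c_i)$ already found, until the upward closure stabilises.

Let $\widehat\A$ have states $Q\times\{0,\ldots,d\}$, and for each transition $q\xrightarrow{w}(q_1,\ldots,q_l)$ of $\A$ and each $i$, the transition $(q,i)\xrightarrow{w}((q_1,j),\ldots,(q_l,j))$ with $j=\max(i,\Omega(q))$. Thus $\widehat\A$ records the largest parity passed so far. For $Z_1,\ldots,Z_d\subseteq Q\times\N^{k-1}$, let $T$ consist of the configurations $((p,i),(z,0))$ with $i\ge1$ and $(p,z)\in Z_i$, and define
\[
\seg(Z_1,\ldots,Z_d)=\{(q,z)\mid ((q,0),(z,0))\in\Cov_{\widehat\A}(T)\}.
\]

\begin{proposition}
\label{prop:seg}
Let $Z=\fix(\seg)$. Then $(q,z)\in Z$ iff $(z,0)\in\ext_\A(q)$, and
$\ext_\A=\Cov_\A(\{(q,(z,0))\mid(q,z)\in Z\})$.
\end{proposition}
\begin{proof}
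Consider the following game on $Q\times\N^{k-1}$. At $(q,z)$, player $\exists$ chooses a derivation of $(q,(z,0))$ by transition steps, whose root is not an axiom and whose axioms have the form $(p,(z',0))$. Player $\forall$ chooses an axiom, and play continues from $(p,z')$ with the largest parity among the proper ancestors of that axiom. The operator of this game is $\seg$.

Gluing the derivations chosen by a winning strategy gives an annotated accepting run. Conversely, take an accepting run with its least annotation, and cut it at all nodes other than the root where the last resource is $0$. By Lemma~\ref{lem:zero} and K\"onig's lemma, the pieces are finite. If the root credit is at most $(z,0)$, they form a winning strategy from $(q,z)$. This proves the first claim. For an arbitrary root credit, the topmost piece shows the inclusion $\subseteq$ in the second claim. The reverse inclusion follows by attaching accepting runs to the axioms.
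\end{proof}

So the fixpoint need only record $k-1$ resources. For each state this amounts to one bit if $k=1$, one integer if $k=2$, and an arbitrary finite antichain in the plane if $k=3$.

\section{Extents with Two Resources}
\label{sec:two}

\begin{theorem}
\label{thm:main}
Given a $2$-resource automaton $\A$, one can compute $\ext_\A$, and a finite-state annotated accepting run from each of its minimal elements. Whether $\ext_\A(q)$ contains a given credit, and whether it is non-empty, are decidable in elementary time.
\end{theorem}

The theorem rests on the following result about finite derivations, which we will apply to $\widehat\A$. For a $2$-resource automaton $\B$ with states $P$ and for $a\in(\Ni)^P$, we call $(p,a(p),0)$ a \emph{target} when $a(p)$ is finite, and we write $\Cov(a)$ for $\Cov_\B$ of the set of targets.

\begin{theorem}
\label{thm:def}
For each $p\in P$, the relation $\{(a,x)\mid(p,x,0)\in\Cov(a)\}$ is definable, by a formula computable from $\B$ in elementary time.
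\end{theorem}

\begin{example}
\label{ex:mult}
The restriction to credits $(x,0)$ is essential. Take the transitions $p\xrightarrow{(1,0)}(p,q)$ and $q\xrightarrow{(1,-1)}q$, with $a$ finite and $a(q)\ge1$. From $(p,0,y)$ the first transition must be taken at least $a(p)$ times, and each time a total of $a(q)$ units must be handed to $q$. It follows that $(p,0,y)\in\Cov(a)$ iff $y\ge a(p)\cdot a(q)$.
\end{example}

The cycle at $p$ in this example exchanges one resource for the other at a rate which depends on $a$. In Section~\ref{sec:exch} we show that exchanges at a \emph{fixed} rate can be allowed in both directions, without affecting the credits $(x,0)$. These make all cycles with very poor rates redundant. Finitely many cycle effects remain, and in Section~\ref{sec:height} we use this to bound the height of derivations away from the axes.

We fix $\B$ and $a$, and write $X=\Cov(a)$. Let $n=|P|$, and let $W\ge1$ bound the absolute values of the entries of all weights. The following constants do not depend on $a$:
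\[
H=nW,\quad M=4^nH,\quad D=4^{n+1}M,\quad K=H^2,\quad G=D+K+2H,\quad S=G+K.
\]
We write $c(v)=(x(v),y(v))$ for the credit at a node $v$.

\subsection{Exchanging Resources at a Fixed Rate}
\label{sec:exch}

Let $m(p)\in\Ni$ be the least $x$ such that $(p,x,y)\in X$ for some $y$.

\begin{definition}[Exchange step]
An \emph{exchange step} derives $(p,x,y)$ from $(p,c')$ if
\[
c'\le(x+1,\,y-H),\qquad x\ge m(p),\qquad y\ge4H.
\]
We write $X^+$ for the set of configurations derivable by transition and exchange steps from axioms above targets.
\end{definition}

Raising the credit at the root preserves derivations, so $X^+$ is upward-closed. It contains $X$, and does not change if all of $X$ is admitted as axioms.

\begin{lemma}
\label{lem:m}
\begin{enumerate}[noitemsep]
\item The vector $m$ is a definable function of $a$.
\item If $(p,x,y)\in X^+$, then $x\ge m(p)$.
\item If $m(p)$ is finite, then $(p,x,M)\in X$ for all large $x$.
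\end{enumerate}
\end{lemma}
\begin{proof}
A finite tree that is correctly annotated in the first resource can always be annotated in the second. So the projection of $X$ to the first resource is the least upward-closed set which contains the projected targets and is closed under the projected transition steps. That is, $m$ is the greatest vector with $m\le a$ and $m(p)\le\max(0,\sum_im(p_i)-w_1)$ for all transitions $p\xrightarrow{w}(p_1,\ldots,p_l)$. This gives the first claim. The second follows by induction on derivations, using the side condition for exchange steps.

For the third, take a derivation witnessing that $m(p)$ is finite, forget its credits, and contract it until no state repeats on a branch. Fewer than $2^n$ nodes remain. Targets need none of the second resource, so $2^nW\le M$ units of it suffice at the root.
\end{proof}

A \emph{path} in a derivation leads away from the root. Its \emph{side children} are the children, not on the path, of its nodes other than the last. To \emph{shift} a path by a vector is to add that vector to all its credits. This preserves the steps at all its nodes except possibly the last, as long as credits stay non-negative and side conditions still hold. A \emph{cycle} is a path from a node $s$ to a different node $s'$ with the same state, and its \emph{displacement} is $\delta=(\delta_1,\delta_2)=c(s')-c(s)$. A cycle with $\delta\ge0$ can be \emph{repeated}, by appending copies shifted by $\delta,2\delta,\ldots$ with the same side children.

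\begin{lemma}
\label{lem:rise}
If a resource rises by at least $H$ along a path of transition and exchange steps, then the path contains a cycle along which it rises by at least $1$ and at most $H$.
\end{lemma}
\begin{proof}
Consider the first node, and the nodes at which the resource exceeds all its earlier values. Each such record exceeds the previous one by at most $W$, so there are at least $n+1$ of them. Two of the first $n+1$ have the same state.
\end{proof}

Exchange steps are not sound in general, as Example~\ref{ex:mult} suggests. They are sound when the root holds little of the second resource, because what they spend must then have been produced earlier in the derivation.

\begin{lemma}
\label{lem:forward}
If $(p,x,y)\in X^+$ and $y<2H$, then $(p,x,y)\in X$.
\end{lemma}
\begin{proof}
Call a node \emph{low} if its second resource is below $2H$. We consider derivations with a low root and with axioms in $X$, and use induction on the number of exchange steps. If there are none, the root is in $X$.

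Otherwise, let $v$ carry an exchange step with no exchange step above it. Then $y(v)\ge4H$. On the path from the root to $v$, let $u$ be the node following the last low node. We have $y(u)<2H+W\le3H$, so $y$ rises by more than $H$ from $u$ to $v$, and it stays at least $2H$ in between.

A step of this path whose side child is not low decreases $y$ by at least $2H-W\ge H$. If there are $r$ such steps, they separate $r+1$ stretches, and so $y$ rises by at least $H$ along one of the stretches. By Lemma~\ref{lem:rise}, this stretch contains a cycle from $s$ to $s'$ whose displacement satisfies $1\le\delta_2\le H$. The side children of the cycle are low, and their derivations do not contain $v$. By induction they are in $X$, and we turn them into axioms.

Suppose that $\delta_1<0$. Delete the cycle, and shift the path from $s'$ to $v$ by $-\delta$. Credits stay non-negative, and the credit at $v$ becomes at least $c(v)+(1,-H)$. This dominates the credit of the child of $v$, so the exchange step at $v$ can be dropped.

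Suppose instead that $\delta_1\ge0$. Repeat the cycle $t$ more times, and shift the path from $s'$ to $v$ by $t\delta$. If $q$ is the state of $v$, the first resource at $v$ is still at least $m(q)$, while the second is as large as we wish. For large $t$ the configuration at $v$ is therefore in $X$, and we turn it into an axiom. The copies of the cycle contain no exchange steps.

In both cases the root is unchanged and there are fewer exchange steps.
\end{proof}

Exchanges in the opposite direction are already admissible in $X^+$. Here we use the fact that targets need only the first resource.

\begin{lemma}
\label{lem:backward}
If $(p,x,y)\in X^+$ and $y\ge D$, then $(p,x+H,y-1)\in X^+$.
\end{lemma}
\begin{proof}
Take a derivation whose axioms lie above targets. Follow it from the root $v_0$, always moving to a child with the largest $y$. Let $v_0,\ldots,v_t$ be the maximal initial part of this path on which $y>M$. Since $M\ge4H$, shifting these nodes by $(H,-1)$ preserves all side conditions. It therefore suffices to find $i\le t$ such that the configuration at $v_i$, shifted by $(H,-1)$, is in $X^+$.

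This is immediate if some $v_i$ is an axiom, or if the inequality of its step is strict in the second resource. The latter includes transitions of arity $0$, as $y(v_i)>W$. In the remaining case $v_{t+1}$ exists, $y(v_{t+1})\le M$, and
\[
y(v_{i+1})\ \ge\ (y(v_i)-H)/2\ \ge\ y(v_i)/4\qquad(0\le i\le t).
\]
As $y(v_0)\ge4^{n+1}M$, at least $n+1$ of the nodes $v_0,\ldots,v_t$, counting $v_0$, have a value of $y$ below all earlier ones. Two of them have the same state. So $v_0,\ldots,v_t$ contains a cycle with $\delta_2<0$.

If it contains a cycle from $v_i$ to $v_j$ with $\delta_2<0$ and $\delta_1\le H$, then $c(v_i)+(H,-1)\ge c(v_j)$ and we are done. Otherwise the cycle just found has $\delta_1>H$. By Lemma~\ref{lem:rise} it contains a cycle, starting at some $v_i$, with $1\le\delta_1\le H$, and this cycle must have $\delta_2\ge0$. Shift it by $(H,-1)$ and repeat it. This leads from the shifted configuration at $v_i$ to configurations with $y\ge M$ and arbitrarily large $x$. These are eventually in $X$, by parts 2 and 3 of Lemma~\ref{lem:m}.
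\end{proof}

\subsection{Derivations of Bounded Height}
\label{sec:height}

Let $\Strip$ be the set of configurations $(p,x,y)$ with $\min(x,y)\le S$. We now allow a single step to iterate a short cycle, or an exchange, any number of times.

\begin{definition}[Loop step]
Let $Y\subseteq\Strip$. A pair $(p,\delta)$ with $\delta\in\{-K,\ldots,K\}^2$ is a \emph{$Y$-loop} if
\begin{itemize}[noitemsep]
\item $\delta=(1,-H)$ or $\delta=(-H,1)$, or
\item there is a sequence of at most $n$ transitions leading from $p$ back to $p$, with a configuration in $Y$ for each side successor, such that $\delta$ is the sum of the weights minus the sum of the side credits.
\end{itemize}
A \emph{loop step} of \emph{type} $(p,\delta)$ and with \emph{count} $t\in\N$ derives $(p,c)$ from $(p,c')$ if $c'\le c+t\delta$, both $c$ and $c'$ are at least $(G,G)$, and the first entry of $c$ is at least $m(p)$. A \emph{$Y$-derivation} has axioms in $\up Y$, and uses transition steps and loop steps whose types are $Y$-loops.
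\end{definition}

Raising the credit at the root preserves $Y$-derivations.

\begin{lemma}
\label{lem:sound}
If $Y\subseteq X^+$, then every configuration with a $Y$-derivation is in $X^+$.
\end{lemma}
\begin{proof}
We only need to consider a loop step with $(p,c')\in X^+$. Then $(p,c+t\delta)\in X^+$, and $c+j\delta\ge(G,G)$ for $0\le j\le t$. We show that $(p,c+j\delta)\in X^+$ by descending induction on $j$. For $\delta=(1,-H)$ we use an exchange step, and for $\delta=(-H,1)$ we use Lemma~\ref{lem:backward}. Otherwise we follow the sequence of transitions. Its side credits sum to at most $H+K$ in each resource, so the credits along the way stay at least $G-H-(H+K)\ge0$.
\end{proof}

Let $L=n(2K+1)^2$, which bounds the number of types, and let $h=(L+1)(n+1)$. Call $Y\subseteq\Strip$ \emph{closed} if it contains the targets, as well as every configuration in $\Strip$ that has a $Y$-derivation with at most $h$ steps on each branch. In particular, a closed set satisfies $Y=\Strip\cap\up Y$. Intersections of closed sets are closed, so there is a least closed set $Y^*$.

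\begin{lemma}
\label{lem:complete}
$X\cap\Strip\ \subseteq\ Y^*\ \subseteq\ X^+$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sound}, $X^+\cap\Strip$ is closed. This gives the second inclusion.

Every configuration in $X$ has a $Y^*$-derivation. So suppose, for a contradiction, that some $Y^*$-derivation has its root in $\Strip\setminus Y^*$. Among all such derivations, call one \emph{minimal} if it has the fewest transition steps and, subject to this, the fewest loop steps. Its root is not an axiom. Its counts are positive, since a loop step with count $0$ can be dropped. Call a node \emph{inner} if it is neither the root nor an axiom. Every minimal derivation has the following three properties.

\smallskip\noindent
(i) \emph{No inner node is in $\Strip$.} The derivation below such a node is smaller than the whole, so its configuration is in $Y^*$. Turning the node into an axiom then contradicts minimality.

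\smallskip\noindent
(ii) \emph{No branch has $n+1$ consecutive inner nodes that carry transition steps.} Otherwise two of these nodes, $s$ and a later $s'$, have the same state $p$ and are joined by at most $n$ transitions. Let $\delta$ be the sum of their weights minus the sum of their side credits. Then $c(s')\le c(s)+\delta$ and $\delta\le(H,H)$. By (i), both $c(s)$ and $c(s')$ are at least $(G,G)$. By Lemmas~\ref{lem:sound} and \ref{lem:m}, $x(s)\ge m(p)$. We claim that $s$ follows from $s'$ by a single loop step.
\begin{itemize}[noitemsep]
\item If $\delta_1<-K$, then $\delta\le H\cdot(-H,1)$, and we use the loop $(p,(-H,1))$ with count $H$.
\item If $\delta_2<-K$, then $\delta\le H\cdot(1,-H)$, and we use the loop $(p,(1,-H))$ with count $H$.
\item Otherwise all side credits are at most $(H+K,H+K)$. The side children are thus in $\Strip$, so by (i) they are axioms and belong to $Y^*$. Hence $(p,\delta)$ is a $Y^*$-loop, which we use with count $1$.
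\end{itemize}
In each case the number of transition steps decreases, contradicting minimality.

\smallskip\noindent
(iii) \emph{No branch has two loop steps of the same type.} Suppose that $u$ and a later $v$ both have type $(p,\delta)$. Choose $\varepsilon\in\{1,-1\}$ with $\varepsilon\delta_1\ge0$. Add $\varepsilon$ to the count at $u$, subtract $\varepsilon$ from the count at $v$, and shift the path from the child of $u$ to $v$ by $\varepsilon\delta$. The inequalities between the credits of nodes and of their children are preserved. The shifted nodes are inner, so by (i) their entries exceeded $S=G+K$ and are still at least $G$. The conditions involving $m$ still hold, since the first resource has not decreased. We thus obtain another minimal derivation, to which (i) applies again. Repeating the operation brings one of the two counts to $0$, which is impossible.

\smallskip
By (ii) and (iii), each branch of a minimal derivation has at most $1+L+(L+1)n=h$ steps. Since $Y^*$ is closed, the root is in $Y^*$, a contradiction.
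\end{proof}

\subsection{Computing Extents}

\begin{proof}[Proof of Theorem~\ref{thm:def}]
By Lemmas~\ref{lem:complete} and \ref{lem:forward}, $(p,x,0)\in\Cov(a)$ iff $(p,x,0)$ belongs to every closed set. A closed set $Y$ is described by $2n(S+1)$ thresholds in $\Ni$: for each state $q$ and each $j\le S$, the least $z$ with $(q,z,j)\in Y$, and the least $z$ with $(q,j,z)\in Y$.

Membership in $Y$ and in $\up Y$ is definable from the thresholds, and hence so is the property of being a $Y$-loop. There are finitely many trees with at most $h$ steps on each branch, labelled by states, transitions and types. For each of them, the conditions for being a $Y$-derivation are definable in the credits, the counts, the thresholds and $m$. Here the term $t\delta$ is linear, because $\delta$ is a constant. By Lemma~\ref{lem:m}, $m$ is definable from $a$. So closedness is a definable property of $a$ and the thresholds, and quantifying universally over the thresholds gives the required formula.

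The numbers $S$ and $h$ are at most exponential in the size of $\B$, so the construction takes elementary time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k=2$, the operator $\seg$ acts on $(\Ni)^Q$. Its value at $q$ is the least $x$ with $((q,0),x,0)\in\Cov(a)$ in $\widehat\A$, where $a(p,0)=\infty$ and $a(p,i)$ is the entry at $p$ of the $i$th argument. By Theorem~\ref{thm:def}, the graph of $\seg$ is definable. Hence a formula for $Z=\fix(\seg)$ is computable in elementary time, and $Z$ can be computed from it. Proposition~\ref{prop:seg} now yields $\ext_\A$, and Proposition~\ref{prop:cap} yields the runs.

To decide whether $c\in\ext_\A(q)$, add a fresh state $q'$ with the transition $q'\xrightarrow{c}q$. To decide whether $\ext_\A(q)\ne\emptyset$, add a fresh state $q'$ of parity $1$ with the transitions $q'\xrightarrow{(1,1)}q'$ and $q'\xrightarrow{(0,0)}q$. In both cases the question becomes whether $(q',0)\in Z$. This is a Presburger sentence of elementary size.
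\end{proof}

\section{Extents with Three Resources and with One}

\subsection{Undecidability for Three Resources}
\label{sec:three}

\begin{theorem}
\label{thm:three}
It is undecidable whether $\ext_\A(q)\ne\emptyset$, for $3$-resource automata in which all states have parity $2$. It is undecidable whether $(0,0,0)\in\ext_\A(q)$, for $3$-resource automata with parities $1$ and $2$.
\end{theorem}

We let a credit represent a point $(\xi,\eta)$ of the plane, and encode counters in the prime factorisation of $\xi$. The product $\xi\eta$ will be constant along correct computations, whereas any error or unequal division will decrease it in some child.

Let $R=210$, $b=(R,1)$ and $b'=(1,R)$. We number the resources $0,1,2$. For a credit $c=(c_0,c_1,c_2)$, let $\val(c)=(c_0+c_2)b+c_1b'$, and let $\pi(c)$ be the product of the two entries of $\val(c)$. An \emph{instruction} is a tuple $(s,j,\rho,s')$, where $s$ and $s'$ are states, $1\le j\le R$, and $\rho$ or $1/\rho$ is in $\{1,2,3,5,7\}$. Its intended meaning is to check that $\xi\equiv j\pmod R$ and then to apply $T(\xi,\eta)=(\rho\xi,\eta/\rho)$.

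\begin{lemma}
\label{lem:gadget}
For each instruction one can construct a gadget that leads from $s$ to some number $N$ of copies of $s'$, in which no branch of an annotated run ends or stays forever, and which has the following properties.
\begin{enumerate}[noitemsep]
\item Suppose that it is traversed from credit $c$ to credits $c^1,\ldots,c^N$, and let $\val(c)=(\xi,\eta)$. Then $\pi(c)\ge1$. Moreover, either $\pi(c^i)<\pi(c)$ for some $i$, or else $\xi\equiv j\pmod R$ and $\val(c^i)=T(\xi,\eta)$ for all $i$.
\item Suppose that $(\xi,\eta)=xb+yb'$ and $T(\xi,\eta)=x'b+y'b'$ for positive integers $x,y,x',y'$, and that $\xi\equiv j\pmod R$. Then it can be traversed from $(x,y,0)$ with all $c^i$ equal to $(x',y',0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vectors $b'$ and $T^{-1}b$ are independent. Choose an integer $N_0>R$ that is a common denominator for the coordinates of all integer vectors in this basis. For a multiple $N$ of $N_0$, put
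\begin{gather*}
e_0=b,\qquad e_1=b',\qquad e_2=b,\qquad e_3=\frac{R}{R^2+1}\,b',\qquad e_4=\frac b{N_0},\qquad e_5=\frac{b'}{N_0},\\
e_6=\frac{T^{-1}b}N,\qquad e_7=\frac{T^{-1}b'}N,\qquad e_8=\frac{T^{-1}b}N.
\end{gather*}
These vectors are positive, and consecutive ones are independent. For $i\le2$, $e_{i+3}$ is strictly smaller than $e_i$ in both entries. We take $N$ large enough for this to hold also when $3\le i\le5$. For $0\le i\le6$ define
\[
\val_i(c)=\sum_{l=i}^{i+2}c_{l\bmod3}\;e_l .
\]
Then $\val_0=\val$ and $\val_6=T^{-1}\val/N$. Also $\val_{i+1}(c)\le\val_i(c)$, with equality iff resource $i\bmod3$ is $0$. For $i\le5$, the integer solutions of $\val_i(u)=0$ are the multiples of one vector $u^i$. Its entry $i\bmod3$ is non-zero, and we choose the sign of $u^i$ to make this entry negative.

The gadget has states $g_0,\ldots,g_6$, and is entered by $s\xrightarrow{(0,-j,0)}g_0$. For $i\le5$ it has a self-loop of weight $u^i$ at $g_i$, and a transition from $g_i$ to $g_{i+1}$. The latter has weight $(0,0,jN_0)$ if $i=2$, and weight $0$ otherwise. Finally, $g_6$ has a transition of weight $0$ to $N$ copies of $s'$. Each self-loop decreases a resource, so it cannot be taken forever.

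\smallskip\noindent
1. Let $V=(\xi,\eta)$. The first transition needs $c_1\ge1$, so $\pi(c)\ge1$. Measure the credit at $g_i$ by $\val_i$. The weight of the first transition removes $jb'$, the weight of the transition into $g_3$ restores $jb'$, and nothing else increases the value. Hence $\sum_i\val(c^i)\le N\cdot TV$. Write $\val(c^i)=(\xi_i,\eta_i)$, and suppose that $\pi(c^i)\ge\pi(c)$ for all $i$. By the Cauchy--Schwarz inequality,
\[
N\sqrt{\xi\eta}\ \le\ \sum_i\sqrt{\xi_i\eta_i}\ \le\ \Big(\sum_i\xi_i\Big)^{1/2}\Big(\sum_i\eta_i\Big)^{1/2}\ \le\ N\sqrt{\xi\eta}.
\]
So equality holds throughout. The vectors $(\xi_i,\eta_i)$ are then proportional, have equal products, and sum to $N\cdot TV$. They therefore all equal $TV$, and no value is lost anywhere in the gadget. In particular, resource $1$ is $0$ on leaving $g_1$, so $V-jb'$ is an integer combination of $e_2$ and $e_3$. Comparing first entries shows that $R$ divides $(R^2+1)(\xi-j)$, and so $\xi\equiv j\pmod R$.

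\smallskip\noindent
2. As $y\equiv\xi\equiv j\pmod R$ and $y\ge1$, the number $y-j$ is a non-negative multiple of $R$. So for $i=0,1,2$, the vector $V-jb'=xb+(y-j)b'$ is a non-negative integer combination of $e_{i+1}$ and $e_{i+2}$. For $i=3,4,5$ the same is true of $V$. This is clear for $i=3$. For $i=4$ it follows from the choice of $N_0$, since the slope of $V$ lies between those of $T^{-1}b$ and $b'$. For $i=5$ we have $V=Nx'e_6+Ny'e_7$.

At $g_i$, the credit given by this combination has the same value as the credit on arrival, and its entry $i\bmod3$ is $0$. It is therefore reached by adding a non-negative multiple of $u^i$, and the intermediate credits are non-negative by convexity. We arrive at $g_6$ with $(Nx',Ny',0)$, which we divide equally.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
It is undecidable whether a deterministic two-counter machine halts when started with empty counters \cite{Minsky67}. Given such a machine, add a third counter, the \emph{clock}, which is incremented after each step. On halting, let the machine empty all three counters and restart. If the original machine halts, the computation of the new one from empty counters is bounded. Conversely, suppose that the new machine has a bounded infinite computation from \emph{some} configuration. Because of the clock, this computation restarts infinitely often, so the original machine halts.

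Represent the three counters by the exponents of $2$, $3$ and $5$ in $\xi$. Whether an exponent is zero is determined by $\xi\bmod R$, so each counter operation is expressed by finitely many instructions. After each operation insert an \emph{adjustment}, which offers instructions for all $j$ and all $\rho\in\{1/7,1,7\}$. Let $\A$ consist of the gadgets for all these instructions, with all parities $2$, and let $q$ be the initial state.

Suppose that $\A$ has an annotated run from $q$. Follow the branch which, after each gadget, moves to a child with the least $\pi$. By part 1 of Lemma~\ref{lem:gadget}, the values of $\pi$ between gadgets form a non-increasing sequence of positive integers. It is eventually constant. From then on every instruction is executed correctly, and $\xi$ is bounded by that constant. This is a bounded infinite computation, so the original machine halts.

Conversely, suppose that it halts, and let $t$ bound the counters of the new machine. Represent counter values $\alpha,\beta,\gamma$ by
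\[
(\xi,\eta)=(R^2-1)\,\big(2^\alpha3^\beta5^\gamma7^\epsilon,\ 2^{t-\alpha}3^{t-\beta}5^{t-\gamma}7^{2t+1-\epsilon}\big),
\]
with $\epsilon$ an integer. Initially choose $\epsilon$ so that $\eta/\xi\in[1/7,7]$. Since $30^t\le7^{2t}$, this condition implies $0\le\epsilon\le2t+1$. A counter operation changes $\eta/\xi$ by a factor of at most $25$, and the following adjustment can restore the condition. Thus $\xi$ and $\eta$ are always multiples of $R^2-1$, and $\eta/\xi\in[1/175,175]$. It follows that $(\xi,\eta)=xb+yb'$ for the positive integers
\[
x=\frac{R\xi-\eta}{R^2-1},\qquad y=\frac{R\eta-\xi}{R^2-1}.
\]
Part 2 of Lemma~\ref{lem:gadget} now gives an annotated run from $q$.

For the second claim, add a fresh state of parity $1$ with a self-loop of weight $(1,1,1)$ and a transition of weight $0$ to $q$.
\end{proof}

In particular, for $k=3$ no bound $B$ as in Proposition~\ref{prop:cap} can be computed from $\A$.

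\subsection{An Efficient Algorithm for One Resource}
\label{sec:one}

For $k=1$, the operator $\seg$ acts on subsets of $Q$. It can be evaluated by an accelerated Bellman--Ford iteration, of the kind used for interval analysis in \cite{GLRSSW09}. We include the short argument.

\begin{lemma}
\label{lem:bf}
Given a $1$-resource automaton $\B$ and a set $U$ of its states, $\Cov_\B(U\times\{0\})$ is computable in polynomial time.
\end{lemma}
\begin{proof}
Let $\B$ have $n$ states, and let $m$ be the required vector of minima. Let $v_0$ be $0$ on $U$ and $\infty$ elsewhere. In round $j$, let $v_j(p)$ be the minimum of $v_{j-1}(p)$ and of $\max(0,\sum_iv_{j-1}(p_i)-w)$ over all transitions $p\xrightarrow{w}(p_1,\ldots,p_l)$. Then $v_j\ge m$, and if $v_{n+1}=v_n$ then $v_n=m$. We show that otherwise one can find a state outside $U$ at which $m$ is $0$. Adding this state to $U$ does not change $m$, so at most $n$ restarts are needed. All numbers have polynomially many bits.

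A decrease in round $j\ge2$ uses a successor that decreased in round $j-1$. Tracing back from round $n+1$ gives $n+1$ states outside $U$, and so some state $p$ occurs at two rounds $i<j$. Compose the transitions between these occurrences, fixing the credits of side successors at the values used. Each transition acts as $z\mapsto\max(0,z+\mathrm{const})$, so the composite has the form $f(z)=\max(g,z-\delta)$, where $g\ge0$ and $z-\delta$ is the result without truncation at $0$.

As $f(v_i(p))=v_j(p)<v_i(p)$, we have $\delta>0$. Since $m(p)$ is finite and $m(p)\le f(m(p))$, it follows that $m(p)\le g$. Now evaluate the composite at $g$. Each intermediate value is a sufficient credit for the corresponding state. Since $f(g)\ne g-\delta$, one of these values is truncated to $0$, and this gives the required state.
\end{proof}

\begin{theorem}
\label{thm:one}
The extent of a $1$-resource automaton with binary weights is computable in quasi-polynomial time, and in polynomial time for each fixed number of parities.
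\end{theorem}
\begin{proof}
By Lemma~\ref{lem:bf}, $\seg$ can be evaluated in polynomial time. Plain iteration computes $\fix(\seg)$ with at most $(|Q|+1)^d$ evaluations. By \cite{HS21}, the nested fixpoint of a monotone $d$-ary operator on the subsets of $Q$ can also be computed in time quasi-polynomial in $|Q|$ and $d$, counting each evaluation as one operation. By Proposition~\ref{prop:seg}, one further use of Lemma~\ref{lem:bf} gives the extent.
\end{proof}

When all weights are $0$, this is the emptiness problem for parity tree automata. A polynomial bound for unrestricted $d$ would therefore solve parity games in polynomial time.

\section{Conclusions and Future Work}
\label{sec:concl}

We showed that optimal synthesis for resource-aware parity tree automata, with no bound on stored resources, is algorithmically solvable exactly when there are at most two kinds of resource. Both algorithms come from cutting runs where one resource is exhausted. For two resources, the main step is the definability of finite derivations uniformly in their targets.

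Two questions remain. The first is the exact complexity for two resources, as we have made no attempt to optimise the elementary bound. The second concerns the resource-aware \emph{games} of \cite{Cirstea19}, in which an opponent also makes choices that preserve the whole credit. Theorem~\ref{thm:three} applies to them, since automata are a special case. Lemma~\ref{lem:zero} does not, because the opponent can keep a resource positive forever by threatening an expensive move. We leave open whether such games are decidable with two resources.

\begin{thebibliography}{99}
\small
\bibitem{AMSS13} P.~A. Abdulla, R.~Mayr, A.~Sangnier \& J.~Sproston (2013): \emph{Solving Parity Games on Integer Vectors}. In: Proc.\ CONCUR 2013.

\bibitem{BHLS25} C.~Bizi\`ere, T.~Hilaire, J.~Leroux \& G.~Sutre (2025): \emph{On the Reachability Problem for Two-Dimensional Branching VASS}. arXiv:2506.22561.

\bibitem{BLS26} C.~Bizi\`ere, J.~Leroux \& G.~Sutre (2026): \emph{Solving the Reachability Problem for Branching Vector Addition Systems via Semilinear Inductive Invariants}. arXiv:2607.09558.

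\bibitem{BFGHM15} M.~Blondin, A.~Finkel, S.~G\"oller, C.~Haase \& P.~McKenzie (2015): \emph{Reachability in Two-Dimensional Vector Addition Systems with States Is PSPACE-Complete}. In: Proc.\ LICS 2015.

\bibitem{CD12} K.~Chatterjee \& L.~Doyen (2012): \emph{Energy Parity Games}. Theoretical Computer Science 458.

\bibitem{Cirstea19} C.~C\^{\i}rstea (2019): \emph{Resource-Aware Automata and Games for Optimal Synthesis}. In: Proc.\ GandALF 2019. arXiv:1909.07656.

\bibitem{CJLS17} T.~Colcombet, M.~Jurdzi\'nski, R.~Lazi\'c \& S.~Schmitz (2017): \emph{Perfect Half Space Games}. In: Proc.\ LICS 2017.

\bibitem{EJ91} E.~A. Emerson \& C.~S. Jutla (1991): \emph{Tree Automata, Mu-Calculus and Determinacy}. In: Proc.\ FOCS 1991.

\bibitem{FLLMS17} D.~Figueira, R.~Lazi\'c, J.~Leroux, F.~Mazowiecki \& G.~Sutre (2017): \emph{Polynomial-Space Completeness of Reachability for Succinct Branching VASS in Dimension One}. In: Proc.\ ICALP 2017.

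\bibitem{GLRSSW09} T.~Gawlitza, J.~Leroux, J.~Reineke, H.~Seidl, G.~Sutre \& R.~Wilhelm (2009): \emph{Polynomial Precise Interval Analysis Revisited}. In: Efficient Algorithms, LNCS 5760.

\bibitem{GHLT16} S.~G\"oller, C.~Haase, R.~Lazi\'c \& P.~Totzke (2016): \emph{A Polynomial-Time Algorithm for Reachability in Branching VASS in Dimension One}. In: Proc.\ ICALP 2016. arXiv:1602.05547.

\bibitem{HS21} D.~Hausmann \& L.~Schr\"oder (2021): \emph{Quasipolynomial Computation of Nested Fixpoints}. In: Proc.\ TACAS 2021. arXiv:1907.07020.

\bibitem{LS15} R.~Lazi\'c \& S.~Schmitz (2015): \emph{Non-Elementary Complexities for Branching VASS, MELL, and Extensions}. ACM Transactions on Computational Logic 16(3). arXiv:1401.6785.

\bibitem{LS04} J.~Leroux \& G.~Sutre (2004): \emph{On Flatness for 2-Dimensional Vector Addition Systems with States}. In: Proc.\ CONCUR 2004.

\bibitem{Mayr03} R.~Mayr (2003): \emph{Undecidable Problems in Unreliable Computations}. Theoretical Computer Science 297.

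\bibitem{Minsky67} M.~L. Minsky (1967): \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.

\bibitem{MS17} M.~Mio \& A.~Simpson (2017): \emph{\L ukasiewicz $\mu$-Calculus}. Fundamenta Informaticae 150. arXiv:1510.00797.

\bibitem{Oppen78} D.~C. Oppen (1978): \emph{A $2^{2^{2^{pn}}}$ Upper Bound on the Complexity of Presburger Arithmetic}. Journal of Computer and System Sciences 16.

\bibitem{Wal02} I.~Walukiewicz (2002): \emph{Monadic Second-Order Logic on Tree-Like Structures}. Theoretical Computer Science 275.
\end{thebibliography}

\end{document}
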